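\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand{\ve}[1]{\mathbf{#1}}

\title{Short certificates of non-copositivity can be obtained\\ without minimizing the quadratic form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certificate for a symmetric matrix $M$ not being copositive is a non-negative vector $\ve{x}$ with
$\ve{x}^TM\ve{x}<0$. Vilkas proved that an integer matrix of binary encoding length $L$ which has a
certificate has one of length at most $17\,L^{3/2}$. We give a short, self-contained proof that uses only
the formula for a difference of two squares and Cramer's rule. It yields an explicit integer certificate
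and lowers the constant to $3$. An example shows that the exponent $\tfrac32$ is best possible.
\end{abstract}

\section{Introduction}

Throughout, inequalities between vectors are meant entrywise and $\ve{e}$ stands for an all-ones vector.
A real symmetric $n\times n$ matrix $M=(m_{ij})$ is \emph{copositive} if $Q(\ve{x}):=\ve{x}^TM\ve{x}\geq0$
whenever $\ve{x}\geq\ve{0}$. A vector $\ve{x}\geq\ve{0}$ with $Q(\ve{x})<0$ will be called a
\emph{certificate} for $M$. Unlike positive semi-definiteness, copositivity cannot be read off the spectrum.
The matrices
\[
\begin{pmatrix}1&2\\2&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&-2\\-2&1\end{pmatrix}
\]
have the same eigenvalues, yet the first is copositive and the second has the certificate $\ve{e}$.

By a theorem of Murty and Kabadi \cite{MK}, it is NP-complete to decide whether an integer matrix has a
certificate. Building on their work, Vilkas \cite[Thm.\ 2.1]{Vi} bounded the length of a shortest certificate
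by $17\,L^{3/2}$, where $L$ is the encoding length of the matrix. That proof minimizes $Q$ over the unit cube,
passes to a complementarity system by duality, and moves to a basic feasible solution in order to bound the
minimum away from zero. It then rounds a scaled minimizer and estimates the error.

A shorter route can be assembled from older work. Vavasis \cite{Va} placed quadratic programming in NP by showing
that a suitably chosen global minimizer solves a non-singular linear system. For copositivity, the corresponding
fact goes back to Cottle, Habetler and Lemke \cite{CHL}, see also Hadeler \cite{Ha}: a minimal non-copositive
principal submatrix is invertible and its inverse has no positive entry. Either result reduces the problem to
Cramer's rule. Written out in full, the variational argument has three steps before that point: a minimizer on
the simplex exists by compactness, it satisfies the Lagrange equations on its support, and a further argument
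shows that these equations can be taken to be non-singular.

Here all three steps are replaced by the one-line computation (\ref{key}), which applies to an arbitrary
certificate, so that no minimizer is needed. The statement it proves, Lemma \ref{lem}, is not new. It is the
theorem of Cottle, Habetler and Lemke phrased as monotonicity in the sense of Collatz \cite{Co}. Essentially its
contrapositive underlies the copositivity certificates of Dickinson \cite{Di}, which are derived from Hadeler's
theorem and Farkas' lemma. Following a line until a coordinate vanishes is the usual ratio test of linear
programming, and our determinant estimate is the standard one, also used in \cite{Vi}. None of the cited results
is assumed below.

\section{Constructing short certificates}

As in \cite{Vi}, an integer $a$ takes $\lceil\log_2(|a|+1)\rceil+1$ bits, the length of a vector is the sum of the
lengths of its entries, and a symmetric integer matrix $M$ has the binary encoding length
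\begin{equation}\label{L}
L:=\sum_{1\leq i\leq j\leq n}\Big(\big\lceil\log_2(|m_{ij}|+1)\big\rceil+1\Big).
\end{equation}
We prove the theorem of Vilkas in the following slightly stronger form.

\begin{theorem}\label{thm}
If the symmetric matrix $M\in\Z^{n\times n}$ is not copositive, there is a vector $\ve{y}\in\Z^n_{\geq0}$ with
$\ve{y}^TM\ve{y}<0$ whose binary encoding length is at most $2nL<3\,L^{3/2}$.
\end{theorem}

One lemma suffices as preparation.

\begin{lemma}\label{lem}
Let $A$ be a real symmetric matrix that has a certificate, but none with a zero entry. Then
$A\ve{v}\leq\ve{0}$ implies $\ve{v}\geq\ve{0}$. In particular, $A$ is invertible.
\end{lemma}

\begin{proof}
Let $\ve{x}$ be a certificate and suppose that $A\ve{v}\leq\ve{0}$ although $\ve{v}$ has a negative entry.
With $t:=\min\{x_i/|v_i|:\ v_i<0\}\geq0$, the vector $\ve{z}:=\ve{x}+t\ve{v}$ is non-negative and has a zero entry.
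Since $A$ is symmetric,
\begin{equation}\label{key}
\ve{z}^TA\ve{z}-\ve{x}^TA\ve{x}=(\ve{z}+\ve{x})^TA(\ve{z}-\ve{x})=t\,(\ve{z}+\ve{x})^TA\ve{v}\leq0.
\end{equation}
So $\ve{z}$ is a certificate with a zero entry, a contradiction. Finally, $A\ve{v}=\ve{0}$ now implies both
$\ve{v}\geq\ve{0}$ and $-\ve{v}\geq\ve{0}$, hence $\ve{v}=\ve{0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Choose a certificate for $M$ whose support $S$ is as small as possible and put $A:=(m_{ij})_{i,j\in S}$.
Its restriction to $S$ is a certificate for $A$. Conversely, every certificate for $A$ becomes one for $M$ when
padded with zeros, so by minimality it has no zero entry. Thus Lemma \ref{lem} applies, $\det A\neq0$, and we can
define $\ve{w}\neq\ve{0}$ by
\[
A\ve{w}=-|\det A|\,\ve{e}.
\]
The lemma gives $\ve{w}\geq\ve{0}$, and therefore $\ve{w}^TA\ve{w}=-|\det A|\,\ve{w}^T\ve{e}<0$.
Let $\ve{y}$ be the certificate for $M$ obtained by padding $\ve{w}$ with zeros.

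It remains to count bits. For $l\in S$, Cramer's rule shows that $y_l$ is the integer $|\det A_l|$, where $A_l$ is
$A$ with column $l$ replaced by $\ve{e}$. By Leibniz' formula, the absolute value of a determinant is at most the
product of the absolute row sums. Together with (\ref{L}) this gives
\[
y_l\leq\prod_{i\in S}\Big(1+\sum_{j\in S}|m_{ij}|\Big)\leq\prod_{i,j\in S}(1+|m_{ij}|)
\leq\prod_{1\leq i\leq j\leq n}(1+|m_{ij}|)^2\leq2^{2L-2}.
\]
Hence each entry of $\ve{y}$ takes at most $2L$ bits, sign included. The sum (\ref{L}) has more than $n^2/2$ terms,
each at least $1$, so $n\leq\sqrt{2L}$ and $2nL\leq2\sqrt2\,L^{3/2}<3\,L^{3/2}$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[(a)]
\item The proof also tells how to turn any given certificate into a short one, without knowing a smallest
support. Let $A$ be the principal submatrix on the current support. If $A$ is invertible and
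$-A^{-1}\ve{e}\geq\ve{0}$, the construction of $\ve{y}$ and the bit count go through unchanged. Otherwise either a
kernel vector of $A$ or $-A^{-1}\ve{e}$ is a vector $\ve{v}$ with $A\ve{v}\leq\ve{0}$ and a negative entry, and
(\ref{key}) produces a certificate of smaller support. This can happen at most $n-1$ times.

\item The final remark of \cite{Vi} gives a $2\times2$ example in which certificates have length linear in $L$,
and leaves open whether the superlinear bound is tight for growing $n$. It is, as one sees by adding approximate
copies of both variables to such an example. For integers $r\geq2$ and $k\geq r^2$, let $n:=2r$ and let $M$ be the
symmetric matrix of the form
\[
Q(\ve{p},\ve{q})=(q_1-2^kp_1)^2+\sum_{i=2}^r\Big(4(p_i-p_1)^2+(q_i-q_1)^2\Big)-p_1^2
\]
in $\ve{p},\ve{q}\in\R^r$. The non-zero entries of $M$ on and above the diagonal are $4^k+4r-5$, $-2^k$, $r$ and,
for each $i\geq2$, the four numbers $\pm4,\pm1$. Hence $L\geq3k$ and
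\[
L\leq r(2r+1)+(2k+1)+(k+1)+r+8(r-1)\leq3k+6r^2\leq9k.
\]
The matrix is not copositive, because $Q(\ve{e},2^k\ve{e})=-1$.

For any certificate, each of the terms $(q_1-2^kp_1)^2$, $4(p_i-p_1)^2$ and $(q_i-q_1)^2$ is smaller than $p_1^2$.
So for all $1\leq i\leq r$ we have
\[
0<p_i<\tfrac32\,p_1\quad\text{and}\quad q_i>(2^k-2)\,p_1,
\]
which gives $q_i/p_i>2^{k-1}$ since $k\geq4$. A positive rational number written with $b$ bits as a fraction, with
or without a separate integer part, lies in $[2^{-b},2^b]$. Each pair $(p_i,q_i)$ therefore takes at least $k$
bits, and every rational certificate has length at least $rk\geq nL/18$.

\item For $k=r^2$, the lower bound in (b) is $k^{3/2}\geq L^{3/2}/27$. The exponent $\tfrac32$ in
Theorem \ref{thm} thus cannot be lowered, even if rational certificates are allowed. More generally, for
$\delta\in(0,\tfrac12]$ the choice $k=\lceil r^{1/\delta}\rceil$ gives matrices with $n=\Theta(L^\delta)$ whose
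shortest certificates have length $\Theta(L^{1+\delta})$.
\end{enumerate}
\end{remark}

\end{document}
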